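# OPTIMIZING THE DEPTH OF A BARRIER OF STATIONARY MONITORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far stationary monitors must be spread along the direction of travel of an adversary who crosses a strip. Our setting is the fine-grid limit of the model of Romich, Lan, and Smith, with uniform terrain, rectilinear distances, and a convex detection law. The defender maximizes the adversary's least exposure, which is the scaled negative logarithm of the evasion probability. We first prove that a single wall across the strip is optimal for every number of monitors if and only if the detection law is exponential. We then consider the law of Romich, Lan, and Smith on a strip wider than twice the detection radius. As the number of monitors grows, confining them to a large depth $D$ costs $\exp(-\Theta(D\ln D))$ exposure per monitor. Depth of order $\ln n/\ln\ln n$ is therefore necessary and sufficient for $n$ monitors to come within $\sqrt n$ of the optimal exposure. The same results hold when exposure accumulates with path length.

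**Keywords:** network interdiction, sensor placement, minimal exposure, defense in depth

## 1. Introduction.

An agency that guards the channel leading to a port can line up its monitors from shore to shore, or it can spread them along the channel. We call the first layout a *wall*, and we call the extent of a layout along the channel its *depth*. When detections are independent, it is not evident that depth has any value. An adversary on a straight course runs the same risk wherever along the channel each monitor stands. Depth can help only by removing the adversary's incentive to weave.

Romich, Lan, and Smith [10] formulate monitor placement as a leader-follower game in which the adversary advances through the columns of a grid and may change rows at each move. They give an exact algorithm, and they bound the loss incurred by restricting monitors to the lines midway between columns. That restriction retains all such lines. We ask what is lost if only one line, or a short run of consecutive lines, is retained. To isolate the effect of depth, we take the terrain to be uniform and the grid to be fine.

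Known results on the shape of an optimal barrier tend to favor walls. Kumar et al. [7] show that a linear layout is optimal when every crossing must meet $k$ sensing disks. Gong et al. [5] prove that a line is optimal for bistatic radars in a convex field, when a path is scored by its most detectable point. Kostitsyna et al. [6] show that segment obstacles in a simple polygon are best joined into one barrier. Asamov et al. [3] optimize a layered defense, but take the layers as given. The objective closest to ours is the path exposure of Meguerdichian et al. [8]; see Mosalli et al. [9] for recent computational work on maximizing it. We know of no earlier result on the depth that this objective requires.

We make three contributions, all for uniform terrain and rectilinear distance. First, among convex detection laws, we characterize those for which walls are always optimal. For every other law, the best wall of many monitors forfeits a fixed fraction of the optimal exposure. Second, we give bounds of matching order on the logarithm of the loss caused by a depth restriction. These apply to a class of laws containing that of [10], on strips wider than twice the detection radius. Third, under the same conditions, we find the order of the depth that $n$ monitors need to be nearly optimal, and we transfer this result to sufficiently fine grids. The common tool is a wave equation satisfied by every rectilinear detection field.

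Three ingredients are borrowed. Bounding the defender by a randomized path is standard in interdiction games [11]. The distribution used for this purpose is the equilibrium measure of a convex kernel, studied in [2, 4]. Our construction uses polynomials that annihilate the leading eigenvalues of a compact operator, as in the analysis of conjugate gradients [12].

In § 2 we formulate the problem and identify its asymptotic value. Section 3 treats walls, and § 4 treats general depth restrictions. Section 5 returns to finitely many monitors on a finite grid, and § 6 concludes.

## 2. Fine-Grid Formulation.

We introduce the model and its limit in § 2.1, and bound its value by means of straight paths in § 2.2.

### 2.1. Preliminaries.

Let $\Sigma=\mathbb R\times[0,H]$, with coordinate $t$ along the strip and $y$ across it. A *detection law* is a nonzero function $\phi:[0,\infty)\to[0,\infty)$ that is convex, nonincreasing, Lipschitz, and integrable. An observation made from rectilinear distance $d$ is evaded with probability $e^{-\phi(d)}$. The law of [10] is

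$$\phi(d)=-\ln\min\left\{\frac dR(1-\delta_p)+\delta_p,\ 1\right\},\qquad 0<\delta_p<1. \tag{2.1}$$

A law has *range* $R<\infty$ if it is positive exactly on $[0,R)$. It is *regular* if, in addition, it is $C^3$ on $[0,R]$ and $\phi'(R-)<0$. The law (2.1) is regular.

A *deployment* is a finite nonnegative measure $\mu$ with compact support in $\Sigma$. We write $|\mu|$ for its mass and $\bar\mu$ for its $y$-marginal. Its *depth* is the diameter of the projection of its support on the $t$-axis, and a *wall* is a deployment of depth zero. A *placement* of $n$ monitors is a sum of $n$ unit point masses, which may coincide. Define

$$F_\mu(t,y)=\int\phi(|t-t'|+|y-y'|)\,d\mu(t',y'),\qquad m_\mu(t)=\min_{0\le y\le H}F_\mu(t,y).$$

In [10], the area $[0,L]\times[0,H]$ has $n_r$ rows and $n_c$ columns, with column spacing $h=L/(n_c-1)$. The adversary moves from each column to any row of the next and is observed at the midpoint of each arc. If all arc factors (the background evasion probabilities) are equal, the maximum evasion probability is a constant multiple of $\exp(-E_{\rm grid}(\mu)/h)$, where

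$$E_{\rm grid}(\mu)=\min_{\text{paths}}\ h\sum_{\text{arcs}}F_\mu(\text{midpoint}).$$

LEMMA 2.1. *Fix $n$ and $L$. As $n_c,n_r\to\infty$, we have $E_{\rm grid}(\mu)\to\int_0^Lm_\mu(t)\,dt$, uniformly over placements of $n$ monitors.*

*Proof.* The fields $F_\mu$ are uniformly bounded and uniformly Lipschitz. The sum along any path is at least a Riemann sum for $m_\mu$. For the reverse bound, group the arcs into blocks of $\lceil h^{-1/2}\rceil$. Let the adversary use the first arc of each block to reach the row nearest a minimizer of $F_\mu$ at the start of the block, and then stay in that row. The first arcs contribute $O(\sqrt h)$ in total. On every other arc, $F_\mu-m_\mu=O(\sqrt h+1/n_r)$. ∎

We therefore maximize the *exposure*

$$E(\mu)=\int_{\mathbb R}m_\mu(t)\,dt.$$

This objective does not charge the adversary for lateral movement. To show that our conclusions do not depend on that feature, we also treat

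$$E^\circ(\mu)=\inf_\Gamma\int_\Gamma F_\mu .$$

Here $\Gamma$ ranges over locally rectifiable curves in $\Sigma$ from $t=-\infty$ to $t=\infty$, and the integral is with respect to Euclidean arc length.

Scaling $\phi$ scales every objective, so we assume that $\phi(0)=1/2$. Then $b(y)=-\phi'(|y|)$ is an even, bounded probability density. Throughout, $c$ and $C$ denote positive constants that depend only on $\phi$ and $H$ and may change between occurrences.

LEMMA 2.2. *As distributions on $\mathbb R^2$,*

$$(\partial_y^2-\partial_t^2)F_\mu=2\,(b*_y\mu-b*_t\mu), \tag{2.2}$$

*where the subscript indicates the variable of convolution.*

*Proof.* For smooth $\phi$, we have

$$\partial_y^2\,\phi(|t|+|y|)=\phi''(|t|+|y|)-2b(t)\delta_0(y),$$

and symmetrically in $t$. Subtracting cancels $\phi''$, and the resulting identity extends to all laws by approximation. Convolving it with $\mu$ gives (2.2). ∎

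### 2.2. Straight-Path Bound.

Let $T$ denote convolution with $b$ in $t$. Let $B$ denote convolution with $b$ in $y$, followed by restriction to $[0,H]$. Inside the strip, the right-hand side of (2.2) is $2(B-T)\mu$.

The operator $B$ maps finite measures boundedly into $L^\infty$. On $L^2[0,H]$ it is self-adjoint and Hilbert–Schmidt. Its norm $\rho$ is attained, and the Fourier transform satisfies $|\hat b(\xi)|<1$ for $\xi\ne0$, so $\rho<1$. Let $\lambda_1,\lambda_2,\dots$ be its nonzero eigenvalues in order of decreasing modulus, with real orthonormal eigenfunctions $\psi_k$. If the list is finite, we pad it with zeros. Then $|\lambda_k|\le Ck^{-1/2}$.

Write $\mathbf e=\delta_0+\delta_H$, and let $\mathbf 1$ be Lebesgue measure on $[0,H]$. Let $\nu$ be the probability measure proportional to $\sum_{j\ge0}B^j\mathbf e$. This is the normalized occupation measure of a random walk with step density $b$ that starts on a random shore and is stopped on leaving $[0,H]$. Because $b$ is bounded below near zero, some $B^j\mathbf e$ is bounded below on $[0,H]$. In particular, $\nu\ge c\mathbf 1$.

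The straight path at height $y$ has exposure $\Phi*\bar\mu(y)$, where $\Phi(y)=2\int_{|y|}^\infty\phi$. Since $\Phi''=2(b-\delta_0)$ and $(I-B)\nu$ is a multiple of $\mathbf e$, the function $\Phi*\nu$ is affine on $[0,H]$. By symmetry it equals a constant there, which we call $\kappa$.

THEOREM 2.3. *Every deployment satisfies*

$$E(\mu)\le E^\circ(\mu)\le\min_{0\le y\le H}\Phi*\bar\mu(y)\le\kappa|\mu|, \tag{2.3}$$

$$\kappa|\mu|-E(\mu)=\iint(F_\mu-m_\mu)\,d\nu(y)\,dt. \tag{2.4}$$

*For both $E$ and $E^\circ$, the optimal value with $n$ monitors is $\kappa n-o(n)$.*

*Proof.* The first inequality holds because every curve passes through every value of $t$, and the second because straight paths are admissible. The third inequality and (2.4) follow from

$$\int\Phi*\bar\mu\,d\nu=\int\Phi*\nu\,d\bar\mu=\kappa|\mu|.$$

For the last claim, let $\mu$ be the product of the uniform distribution on $[0,D]$ with $\nu$. For $0\le t\le D$, we have $DF_\mu(t,y)\ge\kappa-\frac12\Phi(t)-\frac12\Phi(D-t)$. Hence $\int_0^Dm_\mu\to\kappa$ as $D\to\infty$. For fixed $D$ this integral is weakly continuous in $\mu$, and $\mu$ is a weak limit of $n$-monitor placements divided by $n$. ∎

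By (2.4), a deployment of bounded depth is nearly optimal if its field is nearly constant across the strip. The converse holds even for $E^\circ$.

LEMMA 2.4. *If $|\mu|=1$ and $E^\circ(\mu)\ge\kappa-\epsilon$, where $0<\epsilon\le1$, then $F_\mu-m_\mu\le C\epsilon^{1/12}$ on $\Sigma$.*

*Proof.* The Lipschitz function $\Phi*\bar\mu-\kappa+\epsilon$ is nonnegative on $[0,H]$ and has $\nu$-integral $\epsilon$. Since $\nu\ge c\mathbf 1$, every straight path has exposure at most $\kappa+C\epsilon^{1/2}$.

Let $\eta=\epsilon^{1/3}$, let $|y-y'|\le\eta$, and let $\mathcal I$ be a bounded interval. Consider the path at height $y'$ over $\mathcal I$ and at height $y$ elsewhere, apart from two linear ramps of horizontal length $\eta^{1/2}$. Relative to the straight path, the ramps add at most $C\eta^{3/2}$. This path has exposure at least $\kappa-\epsilon$, so

$$\int_{\mathcal I}\big(F_\mu(t,y)-F_\mu(t,y')\big)\,dt\le C\epsilon^{1/2}.$$

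Adding at most $\lceil H/\eta\rceil$ such inequalities gives the bound $C\epsilon^{1/6}$ for arbitrary $y,y'$. Take $|\mathcal I|=\epsilon^{1/12}$ and use the Lipschitz continuity of $F_\mu$. ∎

## 3. Wall-Restricted Formulation.

We now identify the laws for which depth is unnecessary. Call $\phi$ *exponential* if $\phi(d)=\phi(0)e^{-\gamma d}$ for some $\gamma>0$.

THEOREM 3.1. *Fix a detection law and $H>0$, and consider either $E$ or $E^\circ$. If $\phi$ is exponential, then some wall is optimal for every $n$. Otherwise, every wall has exposure at most $(\kappa-c)|\mu|$, and hence no wall is optimal for large $n$.*

*Proof.* Let $\phi$ be exponential, and let $\mu$ be any placement. The field of the wall $\delta_0\otimes\bar\mu$ is $e^{-\gamma|t|}$ times a function of $y$. Therefore

$$E(\delta_0\otimes\bar\mu)=\min_y\Phi*\bar\mu(y)\ge E^\circ(\mu).$$

A best wall exists by compactness, and by (2.3) it is optimal for both objectives.

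Conversely, suppose that walls of unit mass have $E^\circ$-values tending to $\kappa$. By Lemma 2.4 and weak compactness, some unit wall $\delta_0\otimes\sigma$ has a field $m(t)$ that is independent of $y$ on $\Sigma$. For $t>0$ and $0<y<H$, equation (2.2) reads $m''\otimes\mathbf 1=2b\otimes\sigma$. Thus

$$\sigma=p_0\delta_0+p_1\delta_H+p_2\mathbf 1$$

for some constants $p_i\ge0$. Evaluating the field of this wall gives

$$m(t)=p_2\Phi(t)+g_0(t+y)+g_1(t+H-y),\qquad g_i=p_i\phi-\tfrac12p_2\Phi.$$

Differentiating in $y$ shows that $g_0'(u)=g_1'(v)$ almost everywhere on the connected open set $\{u+v>H,\ |u-v|<H\}$. Hence $g_0$ and $g_1$ are affine on $(0,\infty)$. Both tend to zero at infinity, so both vanish.

If $p_2=0$, this forces $\sigma=0$, which is impossible. Thus $p_0\phi(u)=p_2\int_u^\infty\phi$ with $p_0,p_2>0$, and $\phi$ is exponential. The assertion for large $n$ follows from Theorem 2.3. ∎

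The loss is caused by the shores. For a law of range $R$, spread unit mass uniformly over $\{0\}\times[-R,H+R]$, and move the mass outside $\Sigma$ to the nearest shore. This wall has exposure at least $\int\Phi/(H+2R)$, whereas $\kappa\le\int\Phi/H$. Walls thus forfeit asymptotically at most the fraction $2R/(H+2R)$ of the optimum.

## 4. Depth-Restricted Formulation.

Define

$$\mathrm{GAP}(D)=\kappa-\sup\{E(\mu):\ |\mu|=1,\ \mu\text{ has depth at most }D\},$$

and define $\mathrm{GAP}^\circ(D)$ likewise from $E^\circ$. Then $0\le\mathrm{GAP}^\circ\le\mathrm{GAP}$. We bound $\mathrm{GAP}$ from above in § 4.1, and $\mathrm{GAP}^\circ$ from below in § 4.2.

### 4.1. Upper Bound on the Gap.

By (2.2), a field that is constant across the strip requires $(T-B)\mu$ to be independent of $y$ away from the shores. We first construct two nonnegative measures that nearly have this property. We then combine them so that the remaining traveling waves cancel.

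LEMMA 4.1. *Let $\phi$ have finite range. For every large integer $K$ and each $f\in\{\mathbf e,\mathbf 1\}$, there is a deployment $\mu_f$, symmetric about $y=H/2$, such that*

$$(T-B)\mu_f=g\otimes f-\Theta\otimes r_f,\qquad\|r_f\|_\infty\le K^{-K}. \tag{4.1}$$

*Here $g$ and $\Theta$ are probability densities, and $g$, $\Theta$, and $\mu_f$ are supported in $|t|\le CK$. The measure $\mu_{\mathbf 1}$ has a bounded density.*

*Proof.* Choose $0<\xi\le\pi/R$ so small that $a=\hat b(\xi)>\rho$. Let $\vartheta$ be the probability density proportional to $\cos\xi t$ on $|t|\le\pi/(2\xi)$ and zero elsewhere. Truncating the cosine in this way can only increase it on $|t|\le3\pi/(2\xi)$, so $T\vartheta\ge a\vartheta$ everywhere.

Fix an integer $C_1\ge4$ with $(\rho/a)^{C_1}\le(a-\rho)/4$. Put $M=C_1K$, and let $\Theta$ be the $(M+K)$-fold convolution of $\vartheta$. Suppose that $Q$ is monic of degree less than $M+K$, with all roots real and at most $\rho$. Assigning each linear factor to its own copy of $\vartheta$ gives

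$$(T-\lambda)Q(T)\Theta\ \ge\ (a-\lambda)Q(T)\Theta\ \ge\ 0\qquad\forall\lambda\le\rho. \tag{4.2}$$

Let $\Pi(x)=\prod_{k\le K}(x-\lambda_k)$ and $P(x)=x^M\Pi(x)$. Define $\mu_f$ by

$$P(1)\mu_f=\sum_{j=0}^{M-1}T^{M-1-j}\Pi(T)\Theta\otimes B^jf+\sum_{j=1}^K\ \prod_{j<k\le K}(T-\lambda_k)\Theta\otimes B^M\prod_{k<j}(B-\lambda_k)f. \tag{4.3}$$

On applying $T-B$, both sums telescope, and their total is $(P(T)-P(B))(\Theta\otimes f)$. This gives the equation in (4.1), with $g=P(T)\Theta/P(1)$ and $r_f=P(B)f/P(1)$. For large $K$,

$$\|r_f\|_\infty\le C(1-\rho)^{-K}\,2^K|\lambda_{K+1}|^{M-2}\le K^{-K},$$

where the first inequality holds because $\Pi(B)$ annihilates the first $K$ eigenfunctions, and the second because $|\lambda_{K+1}|\le CK^{-1/2}$.

It remains to prove that $\mu_f\ge0$. By (4.2), the first sum in (4.3) is at least $ca^M\,\Pi(T)\Theta\otimes\mathbf 1$. Again by (4.2), the absolute value of the second sum is at most

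$$CK(a-\rho)^{-K}2^K\rho^M\,\Pi(T)\Theta\otimes\mathbf 1\ \le\ CK2^{-K}a^M\,\Pi(T)\Theta\otimes\mathbf 1.$$

The first sum therefore dominates for large $K$. Symmetry, the supports, and the boundedness of $\mu_{\mathbf 1}$ can be read from (4.3). ∎

THEOREM 4.2. *If $\phi$ has finite range, then $\mathrm{GAP}(D)\le e^{-cD\ln D}$ for all large $D$.*

*Proof.* Take $\mu_f$ from Lemma 4.1, and put $\eta=K^{-K}$. Integrating (4.1) in $t$ gives $\bar\mu_f=(I-B)^{-1}(f-r_f)$. Hence, for large $K$,

$$|\mu_f|\le C,\qquad\bar\mu_{\mathbf e}\ge c\mathbf 1,\qquad c\mathbf 1\le\bar\mu_{\mathbf 1}\le C\mathbf 1. \tag{4.4}$$

Let $W=H/2$ and $z=y-W$, and write $F_f(t,z)$ for the field of $\mu_f$. Choose $G$ with $G''=2g$. By (2.2) and (4.1), in the open strip we have

$$(\partial_z^2-\partial_t^2)F_{\mathbf e}=2\Theta\otimes r_{\mathbf e},\qquad(\partial_z^2-\partial_t^2)(F_{\mathbf 1}-G)=2\Theta\otimes r_{\mathbf 1}.$$

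Both fields are continuous and even in $z$, so d'Alembert's formula gives

$$\begin{aligned}F_{\mathbf e}&=u_{\mathbf e}(t+z)+u_{\mathbf e}(t-z)+\varepsilon_{\mathbf e},\\ F_{\mathbf 1}&=G(t)+u_{\mathbf 1}(t+z)+u_{\mathbf 1}(t-z)+\varepsilon_{\mathbf 1},\end{aligned} \tag{4.5}$$

where $u_{\mathbf e}=\frac12F_{\mathbf e}(\cdot,0)$, $u_{\mathbf 1}=\frac12(F_{\mathbf 1}(\cdot,0)-G)$, and

$$\varepsilon_f(t,z)=\int_0^zr_f(W+z')\int_{t-z+z'}^{t+z-z'}\Theta(t')\,dt'\,dz'.$$

Both $\varepsilon_f$ and $\partial_z\varepsilon_f$ are uniformly $O(\eta)$. Also, $F_{\mathbf 1}$ is $C^1$ because $\mu_{\mathbf 1}$ has a density.

Define $A_{\mathbf e}=F_{\mathbf e}(\cdot,-W)$ and $A_{\mathbf 1}=\partial_zF_{\mathbf 1}(\cdot,-W)$. Both are nonnegative, the latter because all of $\mu_{\mathbf 1}$ lies above the lower shore. By (4.4),

$$\int A_{\mathbf e}\le C,\qquad\int A_{\mathbf 1}=2\int\phi(y)\,d\bar\mu_{\mathbf 1}(y)\in[c,C].$$

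Let $\alpha_0=\delta_W+\delta_{-W}$, and let $\alpha_1$ be the indicator of $[-W,W]$. Then (4.5) yields

$$A_{\mathbf e}=\alpha_0*u_{\mathbf e}+O(\eta),\qquad A_{\mathbf 1}=-\alpha_1*u_{\mathbf 1}''+O(\eta). \tag{4.6}$$

With all convolutions taken in $t$, set

$$\mu^{\rm I}=\alpha_0*A_{\mathbf 1}*\mu_{\mathbf e},\qquad\mu^{\rm II}=\alpha_1*A_{\mathbf e}*\mu_{\mathbf 1}.$$

These measures are nonnegative and supported in $|t|\le\Lambda=CK$. Their marginals satisfy $\bar\mu^{\rm I}\ge c\mathbf 1$ and $\bar\mu^{\rm II}\le C\mathbf 1$.

Fix a nonnegative $C^2$ function $\theta_0$, supported in $[-5,5]$, that is at least $1$ on $[-3,3]$ and has $\theta_0''\ge0$ outside $[-1,1]$. Put $\theta(t)=\theta_0(t/\Lambda)$. Our deployment is

$$\mu=\theta*\mu^{\rm I}+\theta''*\mu^{\rm II}.$$

For $|t|>2\Lambda$, both terms are nonnegative. For $|t|\le2\Lambda$, the first is at least $c\,dt\,dy$ and the second is at least $-C\Lambda^{-2}dt\,dy$. Thus, for large $K$, the measure $\mu$ is nonnegative, has mass at least $c$, and has depth at most $12\Lambda$.

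To compute its field, write $\mu=\gamma_{\mathbf e}*\mu_{\mathbf e}+\gamma_{\mathbf 1}*\mu_{\mathbf 1}$, where $\gamma_{\mathbf e}=\theta*\alpha_0*A_{\mathbf 1}$ and $\gamma_{\mathbf 1}=\theta''*\alpha_1*A_{\mathbf e}$. Both have $L^1$-norm $O(K)$. By (4.5), the traveling waves in $F_\mu$ have profile

$$\gamma_{\mathbf e}*u_{\mathbf e}+\gamma_{\mathbf 1}*u_{\mathbf 1}.$$

When (4.6) is substituted, the main terms are $\mp\,\theta''*\alpha_0*\alpha_1*u_{\mathbf e}*u_{\mathbf 1}$, and they cancel. The remainder is $O(K\eta)$, because $\theta*u_{\mathbf e}$ and $\theta''*u_{\mathbf 1}=\frac12\theta''*F_{\mathbf 1}(\cdot,0)-\theta*g$ have $L^1$-norm $O(K)$. Therefore

$$F_\mu(t,y)=\gamma_{\mathbf 1}*G(t)+O(K\eta)\quad\text{on }\Sigma.$$

Since $F_\mu$ vanishes for $|t|>6\Lambda+R$, equation (2.4) gives $\mathrm{GAP}(12\Lambda)\le CK^2K^{-K}$. The theorem follows because $\mathrm{GAP}$ is nonincreasing. ∎

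### 4.2. Lower Bound on the Gap.

In this subsection $\phi$ is regular and $H>2R$. Some condition on the width is needed. For $\phi(d)$ proportional to $\max\{R-d,0\}$ and $H\le R$, the operator $B$ has rank one, so $r_f=0$ and the preceding construction has zero gap.

Put $b_R=b(R-)>0$. We write $\langle\sigma,\chi\rangle=\int\chi\,d\sigma$, and for Lipschitz functions on $[0,H]$ we use the norm

$$\|\chi\|_*=\|\chi\|_\infty+\|\chi'\|_\infty+\operatorname{Var}(\chi').$$

Since $b$ has bounded variation, $B$ maps $L^1$ boundedly to functions of bounded variation, and maps these boundedly to functions of finite $\|\cdot\|_*$-norm. Hence

$$\|B\chi\|_*\le C\|\chi\|_*,\qquad\|B^2\chi\|_*\le C\|\chi\|_1. \tag{4.7}$$

We will associate with a nearly optimal deployment of depth $D$ an analytic function that has only $O(D)$ zeros near the origin, yet nearly vanishes at many eigenvalues of $B$. Two lemmas are needed. The first supplies the eigenvalues, and the second ensures that the function is not small everywhere. Let $\omega_k=\langle\mathbf e,\psi_k\rangle$.

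LEMMA 4.3. *For every sufficiently small $x>0$, some $k$ satisfies $|\lambda_k-x|\le x^{9/8}$ and $|\omega_k|\ge x^2$.*

*Proof.* Suppose not, and let $\mathcal W=\{k:|\lambda_k-x|\le x^{9/8}\}$. Then $|\mathcal W|\le Cx^{-2}$. Let $\mathcal V$ be the orthogonal complement of $\{\psi_k:k\in\mathcal W\}$. The projection of $B\mathbf e$ on $\mathcal V$ is

$$f=B\mathbf e-B^2\sum_{k\in\mathcal W}\lambda_k^{-1}\omega_k\psi_k.$$

The sum has $L^2$-norm at most $C$, so $\|f-B\mathbf e\|_*\le C$ by (4.7).

On $\mathcal V$, we have $\|(x-B)^{-1}\|\le x^{-9/8}$ and $\|(x-B)^{-1}B\|\le2x^{-1/8}$. Define $U=x(x-B)^{-1}f\in\mathcal V$. Let $\mathbf e_x$ equal $1/x$ within distance $x$ of either shore and zero elsewhere. Then $\|\mathbf e_x\|_2\le Cx^{-1/2}$. Also, $\|B\mathbf e-B\mathbf e_x\|_2\le Cx^{1/2}$ because $b$ has bounded variation. Projecting the decomposition $B\mathbf e=(B\mathbf e-B\mathbf e_x)+B\mathbf e_x$ on $\mathcal V$ gives

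$$\|U\|_2\le Cx\left(x^{-9/8}x^{1/2}+x^{-1/8}x^{-1/2}\right)\le Cx^{3/8}. \tag{4.8}$$

Since $U=f+BU/x$, the function $U$ is bounded and $BU$ is Lipschitz. Thus $U$ has the same jumps as $B\mathbf e(y)=b(y)+b(H-y)$. In particular, it has a jump of size $b_R$ at $y=R$.

Cut $[0,H]$ into pieces at the points of $R\mathbb Z\cup(H+R\mathbb Z)$, and extend $U$ by zero. On each piece,

$$xU'(y)=b_R\big(U(y+R)-U(y-R)\big)+Z(y),\qquad Z=xf'+b_1*U,$$

where $b_1$ is the pointwise derivative of $b$. By regularity, $b_1$ has bounded variation. Hence (4.8) gives $\sup|Z|+\operatorname{Var}(Z)\le Cx^{3/8}$ on each piece.

Fix a piece, and for $y$ in it collect the values $U(y+jR)$ with $0<y+jR<H$ into a vector $\mathbf U(y)$. Define $\mathbf Z$ similarly. Then

$$\mathbf V:=x\mathbf U'=b_RJ\mathbf U+\mathbf Z$$

for a constant skew-symmetric matrix $J$. It follows that

$$d\big(e^{-b_RJy/x}\mathbf V\big)=e^{-b_RJy/x}\,d\mathbf Z.$$

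These exponentials are orthogonal matrices, so $|\mathbf V|$ varies by at most $Cx^{3/8}$ on the piece. Its integral is also at most $Cx^{3/8}$, by (4.8). Therefore $|U'|\le Cx^{-5/8}$ on every piece.

One of the limits of $|U|$ at $R$ is at least $b_R/2$, so $\|U\|_2^2\ge cx^{5/8}$. For small $x$, this contradicts (4.8). ∎

For $s\in\mathbb C$ and $0\le y\le H$, define

$$\beta(s)=\int e^{st}b(t)\,dt,\qquad\ell_s(y)=\int_0^\infty e^{-su}b(y+u)\,du.$$

The set $\Omega=\{s\ne0:\beta(s)\notin\operatorname{spec}B\}$ is open and has countable complement, so it is connected. For $s\in\Omega$, put

$$\chi_s=(\beta(s)-B)^{-1}\ell_s,\qquad\zeta(s)=\frac{1/s+\langle\mathbf 1,\chi_s\rangle}{1-\langle\mathbf e,\chi_s\rangle}. \tag{4.9}$$

We have $\ell_s'=s\ell_s-b$ and $\chi_s=\ell_s/\beta+B\ell_s/\beta^2+B^2\chi_s/\beta^2$. By (4.7), $\|\chi_s\|_*$ is therefore locally bounded on $\Omega$.

Integration by parts gives $\|\ell_s\|_\infty\le C/|s|$ for $\operatorname{Re}s\ge0$. As $s\to+\infty$ on the real axis, $\beta(s)\to\infty$, so the denominator in (4.9) tends to $1$ and $s\zeta(s)\to1$. Thus $\zeta$ is meromorphic on $\Omega$ and is not identically zero.

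LEMMA 4.4. *There exist $0<r<1$ and functions $s_1,s_2$, analytic near the disk $|\lambda|\le r$, such that $\beta(s_i(\lambda))=\lambda$ and $\zeta\circ s_1\not\equiv\zeta\circ s_2$.*

*Proof.* Two integrations by parts give

$$\beta(s)=\frac{2b_R\sinh Rs}{s}+O\!\left(\frac{e^{R|\operatorname{Re}s|}}{|s|^2}\right),\qquad\beta'(s)=\frac{2Rb_R\cosh Rs}{s}+O\!\left(\frac{e^{R|\operatorname{Re}s|}}{|s|^2}\right). \tag{4.10}$$

Since $\beta$ is real on the imaginary axis, it has simple zeros arbitrarily far up that axis. Let $s_1$ be the local inverse of $\beta$ at one of them, defined for $|\lambda|<r_0<1$.

Choose $c_1>0$ so small that $|\beta|<r_0$ on the convex open set

$$\mathcal U=\{s:\ e^{R|\operatorname{Re}s|}<c_1\operatorname{Im}s\}.$$

Let $s_2$ be the local inverse at a simple zero in $\mathcal U$, and take $r$ small.

Suppose that $\zeta\circ s_1\equiv\zeta\circ s_2$. By analytic continuation, $\zeta(s)=\zeta(s_1(\beta(s)))$ throughout the connected set $\mathcal U\cap\Omega$. Fix a small $\lambda\notin\operatorname{spec}B$, and consider

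$$z_j=\frac1R\left(2\pi\mathrm ij+\log\frac{2\pi\mathrm ij\lambda}{Rb_R}\right),$$

with the principal logarithm. For large $j$, we have $z_j\in\mathcal U$ and $\operatorname{Re}z_j>0$. By (4.10), $\beta(z_j)\to\lambda$. Hence $\|\chi_{z_j}\|_\infty\to0$ and $\zeta(z_j)\to0$, which gives $\zeta(s_1(\lambda))=0$. Thus $\zeta$ vanishes on an open subset of $\Omega$, a contradiction. ∎

THEOREM 4.5. *If $\phi$ is regular and $H>2R$, then $\mathrm{GAP}^\circ(D)\ge e^{-CD\ln D}$ for all large $D$.*

*Proof.* Let $\mu$ have unit mass and support in $|t|\le D/2$, and suppose that $E^\circ(\mu)\ge\kappa-\epsilon$ with $0<\epsilon\le e^{-D\ln D}$. It suffices to prove that $\epsilon\ge e^{-CD\ln D}$. Since $E^\circ$ is concave, we may assume that $\mu$ is symmetric about $y=H/2$.

*Step 1: Transform in $t$.* Define

$$\sigma_s=\int e^{st}\mu(dt,\cdot),\qquad F_s(y)=\int e^{st}F_\mu(t,y)\,dt.$$

We restrict $s$ to a fixed disk about zero that contains the ranges of $s_1$ and $s_2$. Write $\tau$ for any bound of the form $e^{CD}\epsilon^{1/12}$. By Lemma 2.4, $|F_s-F_s(0)|\le\tau$ on $[0,H]$. By (2.2),

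$$F_s''-s^2F_s=2\big(b*\sigma_s-\beta(s)\sigma_s\big)\quad\text{on }\mathbb R. \tag{4.11}$$

Put $p(s)=\frac12F_s'(0-)=-\frac12F_s'(H+)$ and $w(s)=\frac12s^2F_s(0)$. Integrating (4.11) against $\chi$ over the closed interval $[0,H]$ gives

$$\langle\sigma_s,(\beta(s)-B)\chi\rangle=p(s)\langle\mathbf e,\chi\rangle+w(s)\langle\mathbf 1,\chi\rangle+O(\tau\|\chi\|_*), \tag{4.12}$$

where one integration by parts produces the term in $p$, and a second bounds $\int_0^H\chi'\,(F_s-F_s(0))'$.

Integrating (4.11) against $e^{sy}$ over $y<0$ gives

$$p(s)=\tfrac12sF_s(0)+\langle\sigma_s,\ell_s\rangle. \tag{4.13}$$

Thus $p$ and $w$ are entire, and are bounded by $e^{CD}$ on our disk. Taking $\chi=\chi_s$ in (4.12) and using (4.13), we obtain

$$p(s)=\zeta(s)w(s)+O(\tau) \tag{4.14}$$

on any fixed compact subset of $\Omega$ where the denominator in (4.9) is nonzero.

*Step 2: A determinant with few zeros.* Let $p_i=p\circ s_i$ and $w_i=w\circ s_i$, and define

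$$\Delta(\lambda)=p_1(\lambda)w_2(\lambda)-p_2(\lambda)w_1(\lambda).$$

This function is analytic and bounded by $e^{CD}$ on $|\lambda|\le r$.

By Lemma 4.4, we can fix a closed disk $\mathcal D\subset\{|\lambda|<r/8\}$, independent of $\mu$ and $D$, on which (4.14) applies to both branches and $|\zeta\circ s_1-\zeta\circ s_2|\ge c$. On $\mathcal D$, we then have $|\Delta|\ge c|w_1w_2|-\tau$.

The subharmonic function $s\mapsto\ln|F_s(0)|$ is at most $CD$. At $s=0$ it is at least $\ln(\kappa-\epsilon)$, by (2.3). The submean inequality shows that its negative part has area integral at most $CD$. The maps $s_i$ are conformal and avoid zero, so averaging over $\mathcal D$ gives a point $\lambda_*\in\mathcal D$ with $|w_1w_2|\ge e^{-CD}$. For large $D$, it follows that $|\Delta(\lambda_*)|\ge e^{-CD}$.

By Jensen's formula on the disk of radius $7r/8$ about $\lambda_*$, the function $\Delta$ has $N\le CD$ zeros in $|\lambda|\le r/2$. Let $q$ be the monic polynomial with these zeros, counted with multiplicity. By the maximum principle, $|\Delta/q|\le e^{CD}$ on $|\lambda|\le r$. This quotient has no zeros in $|\lambda|<r/2$, and its modulus at $\lambda_*$ is at least $e^{-CD}$. Harnack's inequality, applied to $CD-\ln|\Delta/q|$, yields

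$$|\Delta(\lambda)|\ge e^{-CD}|q(\lambda)|\qquad\forall\,|\lambda|\le r/4. \tag{4.15}$$

*Step 3: Evaluation at an eigenvalue.* Let $0<|\lambda_k|\le r/4$. In (4.12), take $s=s_i(\lambda_k)$ and $\chi=\psi_k$. The left-hand side vanishes, and $\|\psi_k\|_*\le C\lambda_k^{-2}$ by (4.7). Hence

$$p_i(\lambda_k)\omega_k+w_i(\lambda_k)\langle\mathbf 1,\psi_k\rangle=O(\tau\lambda_k^{-2}),\qquad i=1,2.$$

Eliminating $\langle\mathbf 1,\psi_k\rangle$ gives

$$|\Delta(\lambda_k)|\,|\omega_k|\,\lambda_k^2\le\tau. \tag{4.16}$$

Let $x_0=(C_2D)^{-8}$. Some $x\in[x_0,2x_0]$ lies at distance at least $x_0/(2N+2)$ from every root of $q$. For a sufficiently large constant $C_2$, this distance is at least $2x^{9/8}$. The index $k$ supplied by Lemma 4.3 then satisfies $|q(\lambda_k)|\ge x^{9N/8}$. We conclude that

$$e^{CD}\epsilon^{1/12}\ \ge\ e^{-CD}x^{9N/8+4}\ \ge\ e^{-CD\ln D},$$

where the first inequality follows from (4.15) and (4.16), and the second from $N\le CD$. ∎

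## 5. Finite Placements.

To convert deployments into placements, we use the following consequence of a theorem of Aistleitner, Bilyk, and Nikolov [1, Theorem 1]. For every Borel probability measure $\mu$ on an axis-parallel rectangle and every $n\ge2$, there are $n$ points in that rectangle such that each axis-parallel rectangle $A$ contains $n\mu(A)+O(\ln^{3/2}n)$ of them. The implied constant is absolute.

THEOREM 5.1. *Let $\phi$ be regular, for example the law (2.1), and let $H>2R$. Put $D_n=\ln n/\ln\ln n$. For all large $n$, the following hold for both $E$ and $E^\circ$.*

*(a) The optimal exposure with $n$ monitors is within $C\ln^{5/2}n$ of $\kappa n$.*

*(b) Some placement of depth at most $CD_n$ is within $C\ln^{5/2}n$ of optimal.*

*(c) Every placement of depth at most $cD_n$ falls short of optimal by more than $\sqrt n$.*

*The same statements hold for $E_{\rm grid}$ if $L\ge CD_n+2R$ and $n_c,n_r$ are sufficiently large in terms of $n$ and $L$.*

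*Proof.* By Theorem 4.2, some unit deployment $\mu$ of depth at most $CD_n$ has $E(\mu)\ge\kappa-1/n$. Let $\mu_n$ be the placement obtained from [1] within the same rectangle. Convexity of $\phi$ gives

$$\phi(|t|+|y|)=\int_{(0,R]}\int_0^v 1_{\{|t|<u,\ |y|<v-u\}}\,du\,d\phi'(v).$$

This is a nonnegative mixture of indicators of rectangles, with total weight $\phi(0)$. Hence $|F_{\mu_n}-nF_\mu|\le C\ln^{3/2}n$ everywhere. Both fields vanish outside a $t$-interval of length $CD_n+2R$, so

$$E(\mu_n)\ge\kappa n-C\ln^{5/2}n.$$

Together with (2.3), this proves (a) and (b).

For small $c$, Theorem 4.5 gives $\mathrm{GAP}^\circ(cD_n)\ge n^{-1/3}$. A placement of that depth has exposure at most $\kappa n-n^{2/3}$, and (c) follows from (a).

Finally, truncating the integral in $E$ to $[0,L]$ cannot increase it. The truncation leaves $E(\mu_n)$ unchanged when $\mu_n$ is centered in the area. By Lemma 2.1, on sufficiently fine grids $E_{\rm grid}$ differs from the truncated objective by at most $1$, which the preceding bounds absorb. ∎

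## 6. Conclusion.

We studied the depth of a monitor barrier on uniform terrain under rectilinear detection. Among convex laws, only the exponential ones make a wall optimal for every number of monitors. For the law of [10] on a strip with $H>2R$, no fixed depth suffices as the number of monitors grows. The required depth nevertheless grows very slowly. Every optimal placement has depth $\Omega(\ln n/\ln\ln n)$, and depth of that order attains the optimal exposure up to a polylogarithmic term.

These results are asymptotic, and we have not computed their constants. We also have not shown that an exactly optimal placement has depth $O(\ln n/\ln\ln n)$. Further questions are to find the least number of monitors for which a wall fails, and to treat Euclidean detection distances, for which (2.2) is not available.
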